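\documentclass[12pt]{article}
\usepackage{amssymb, amsmath, amsthm}
\usepackage{fullpage}
\usepackage{natbib}
\usepackage{setspace}

\newcommand{\argmin}{\operatornamewithlimits{arg\,min}}
\newcommand{\mby}{\boldsymbol{y}}
\newcommand{\mbX}{\boldsymbol{X}}
\newcommand{\mbB}{\boldsymbol{B}}
\newcommand{\mbI}{\boldsymbol{I}}
\newcommand{\mbA}{\boldsymbol{A}}
\newcommand{\mbH}{\boldsymbol{H}}
\newcommand{\mbW}{\boldsymbol{W}}
\newcommand{\mbZ}{\boldsymbol{Z}}
\newcommand{\mbDelta}{\boldsymbol{\Delta}}
\newcommand{\mbbeta}{\boldsymbol{\beta}}
\newcommand{\mbeps}{\boldsymbol{\epsilon}}
\newcommand{\mbrho}{\boldsymbol{\rho}}
\newcommand{\mbtheta}{\boldsymbol{\theta}}
\newcommand{\mbTheta}{\boldsymbol{\Theta}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\renewcommand{\tilde}{\widetilde}
\renewcommand{\hat}{\widehat}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
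\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\title{A short proof of the error bound for\\ heterogeneity-aware integrative regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ancestry-specific models of protein expression can be fit jointly by dividing each population's response by a pilot estimate of its error standard deviation and then applying the group lasso. The main theorem of \citet{molstad} bounds the error of this two-step estimator by a statistical term plus two approximation terms due to the pilot. We give a short, self-contained proof of that theorem. We compare the estimator with the true coefficients divided by the \emph{pilot} standard deviations, rather than the true ones. The residuals at this point are pure noise, so the proof reduces to one use of Markov's inequality and one comparison of objective function values. The shorter argument also proves more: both approximation terms disappear, as does the condition on the accuracy of the pilot, and the leading constant falls from $64$ to $18$.
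\end{abstract}

\onehalfspacing

\section{Introduction}
Genetic predictors of protein expression often lose accuracy when they are trained in one ancestral group and used in another \citep{zhang}. Fitting every group separately avoids this loss, but it ignores the variants that the groups have in common. \citet{molstad} address both concerns with an estimator that selects variants jointly while giving each population its own coefficients and its own error variance. Their theory concerns a two-step version of this estimator, in which the variances are estimated first and then held fixed.

The setting is as follows. For each population $j \in [J] = \{1, \dots, J\}$, there are $n_{(j)}$ subjects, a fixed design $\mbX_{(j)} \in \mathbb{R}^{n_{(j)} \times p}$, and a response
\begin{equation}\label{eq:model}
\mby_{(j)} = \mbX_{(j)}\mbbeta_{*(j)} + \mbeps_{(j)},
\end{equation}
whose errors are normal with variance $\sigma_{*(j)}^2 > 0$. The total sample size is $n = \sum_{j} n_{(j)}$. The target is the matrix $\mbB_* = (\mbbeta_{*(1)}, \dots, \mbbeta_{*(J)}) \in \mathbb{R}^{p \times J}$, which is expected to have few nonzero rows.

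Theorem 1 of \citet{molstad} bounds the error in estimating $\mbB_*$. It is reached through an intermediate bound for the standardized coefficients $\mbbeta_{*(j)}/\sigma_{*(j)}$. The pilot is therefore charged twice, once in passing to the standardized scale and once in returning from it. In this article, we show that neither passage is needed. Our proof, which is given in full in the appended Supplementary Material, takes about a page and invokes no earlier result on penalized regression or concentration of measure.

\section{Methodology}
\subsection{Two-step penalized maximum likelihood estimator}
Let $\tilde\sigma_{(1)}, \dots, \tilde\sigma_{(J)}$ be positive pilot estimates of the error standard deviations, and write $\tilde\mbrho = (1/\tilde\sigma_{(1)}, \dots, 1/\tilde\sigma_{(J)})^\top$. The pilot may depend on the data in any way. For $\mbA \in \mathbb{R}^{p \times J}$, we denote the $j$th column by $\mbA_{(j)}$, the $k$th row by $\mbA_{k,\cdot}$, and the Frobenius norm by $\|\mbA\|_F$, and we set $\|\mbA\|_{1,2} = \sum_{k} \|\mbA_{k,\cdot}\|_2$. Up to an additive constant in the objective function, the estimator in Section 4.2 of \citet{molstad} is
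\begin{equation}\label{eq:estimator}
\tilde\mbTheta \in \argmin_{\mbTheta = (\mbtheta_{(1)}, \dots, \mbtheta_{(J)}) \in \mathbb{R}^{p \times J}} \left\{ \frac{1}{2n}\sum_{j=1}^J \left\| \frac{\mby_{(j)}}{\tilde\sigma_{(j)}} - \mbX_{(j)}\mbtheta_{(j)} \right\|_2^2 + \lambda \|\mbTheta\|_{1,2} \right\},
\end{equation}
where $\lambda > 0$. The resulting estimator $\tilde\mbB$ of $\mbB_*$ has columns $\tilde\mbbeta_{(j)} = \tilde\sigma_{(j)}\tilde\mbtheta_{(j)}$.

\subsection{Alternative centering}\label{sec:centering}
The likelihood suggests regarding $\tilde\mbTheta$ as an estimator of the matrix $\mbTheta_*$ with columns $\mbbeta_{*(j)}/\sigma_{*(j)}$. Unless the pilot is exact, however, the residuals in \eqref{eq:estimator} at $\mbTheta_*$ contain part of the signal. We center instead at the matrix $\mbTheta^\circ$ with columns
$$ \mbtheta^\circ_{(j)} = \mbbeta_{*(j)}/\tilde\sigma_{(j)}, \qquad j \in [J]. $$
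This matrix has the same zero entries as $\mbB_*$, and it satisfies two exact identities:
\begin{equation}\label{eq:identities}
\frac{\mby_{(j)}}{\tilde\sigma_{(j)}} - \mbX_{(j)}\mbtheta^\circ_{(j)} = \frac{\mbeps_{(j)}}{\tilde\sigma_{(j)}},
\qquad
\tilde\mbbeta_{(j)} - \mbbeta_{*(j)} = \tilde\sigma_{(j)}\big(\tilde\mbtheta_{(j)} - \mbtheta^\circ_{(j)}\big).
\end{equation}
By the first, there is no bias in the residuals to control. By the second, returning to the original scale adds no error term. It does no harm that $\mbTheta^\circ$ is random, because a minimizer can be compared with any matrix once the data are fixed.

\subsection{Relation to existing approaches}
To our knowledge, the only earlier proof of the theorem is that of \citet{molstad}. We compare with the route laid out in their main text, and have not consulted their supplementary calculations. That route measures the bias at $\mbTheta_*$ by a quantity $R_n(\tilde\mbrho)$. It accommodates this bias by enlarging the usual cone with a parameter $M$, and it requires a condition linking $M$, $R_n(\tilde\mbrho)$ and $\lambda$. It then bounds $\tilde\mbTheta - \mbTheta_*$ (their Lemma 1) and converts the result to a bound on $\tilde\mbB - \mbB_*$, which introduces a second approximation term. The identities \eqref{eq:identities} remove the bias, the enlarged cone, the linking condition and the conversion error.

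The tools that remain are standard, and we claim no novelty for them. Comparing objective values to place the error in a cone is the argument of \citet{bickel} for the lasso. It was extended to multi-task regression by \citet{lounici09, lounici11} and to decomposable penalties by \citet{negahban}. \citet{lounici09} also control the noise, as we do, by a chi-square tail bound for each row and a union bound. Our tail bound is the classical Chernoff calculation; Lemma 1 of \citet{laurent} gives a sharper form.

The parameterization behind \eqref{eq:estimator} is due to \citet{stadler}. For a single population, it is well known that fixing the standard deviation in their criterion gives an ordinary lasso with a rescaled penalty. \citet{sun} use this fact, and they also transfer lasso error bounds to an estimated penalty level; see \citet{mitra} for the scaled group lasso. This is the closest precedent for our centering. With several populations, the pilot cannot in general be absorbed into a single penalty level, but \eqref{eq:identities} still holds column by column. A different estimator for unequal noise levels, the heterogeneous group square-root lasso, is analyzed by \citet{ren}. Our contribution is to observe that centering at $\mbTheta^\circ$ reduces the theorem of \citet{molstad} to the standard argument and eliminates its approximation terms.

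\section{Statistical properties}
We keep the notation of \citet{molstad}. Let $\cS$ be the set of indices of the nonzero rows of $\mbB_*$, and let $\cS^c$ be its complement in $[p]$. We take $\cS$ to be nonempty, since their bound divides by $|\cS|$; if $\cS$ is empty, \eqref{eq:basic} below gives $\tilde\mbB = \mbB_*$ directly. The matrix $\mbA_{\cS}$ is obtained from $\mbA$ by setting the rows outside $\cS$ to zero, and $\mbA_{\cS^c} = \mbA - \mbA_{\cS}$. For $M \geq 0$, put
\begin{align*}
\mathbb{C}(\cS, M) &= \left\{\mbDelta \in \mathbb{R}^{p \times J}: \|\mbDelta_{\cS^c}\|_{1,2} \leq 3\|\mbDelta_{\cS}\|_{1,2} + M\|\mbDelta\|_F \right\},\\
\kappa_M(\cS) &= \inf_{\mbDelta \in \mathbb{C}(\cS, M),\, \|\mbDelta\|_F = 1}\; \sum_{j=1}^J \frac{\|\mbX_{(j)}\mbDelta_{(j)}\|_2^2}{2n_{(j)}}.
\end{align*}
We work under one condition on the scaling and three assumptions.
\begin{itemize}
\item \textbf{C1.} (Blockwise standardization) Every column of $\mbX_{(j)}$ has squared Euclidean norm at most $n_{(j)}$, for all $j \in [J]$.
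\item \textbf{A1.} (Normal errors) Model \eqref{eq:model} holds, with independent error vectors $\mbeps_{(j)} \sim {\rm N}_{n_{(j)}}(0, \sigma_{*(j)}^2\mbI_{n_{(j)}})$.
\item \textbf{A2.} (Restricted eigenvalue condition) $\kappa_0(\cS) > 0$.
\item \textbf{A3.} (Nonvanishing sample size) $0 < \underline{\pi} \leq n_{(j)}/n \leq \bar\pi$ for all $j \in [J]$.
\end{itemize}
These are the hypotheses of \citet{molstad} with two relaxations: they require $\kappa_M(\cS) > 0$ for a positive $M$, and they require $\bar\pi < 1$.

Fix $k_1 > 1$. We use exactly their tuning parameter, which we write as
\begin{equation}\label{eq:lambda}
\lambda = 2 r \tau \sqrt{\bar\pi/n}, \qquad \text{where} \quad r = \max_{j \in [J]} \frac{\sigma_{*(j)}}{\tilde\sigma_{(j)}}, \quad \tau = \sqrt{J} + \sqrt{2k_1\log(p)}.
\end{equation}
Randomness enters the analysis only through the event
$$ \cE = \Big\{ \max_{k \in [p]} \|\mbZ_{k,\cdot}\|_2 \leq \tau \Big\}, \qquad \text{where $\mbZ \in \mathbb{R}^{p \times J}$ has columns} \quad \mbZ_{(j)} = \frac{\mbX_{(j)}^\top \mbeps_{(j)}}{\sigma_{*(j)}\sqrt{n\bar\pi}}. $$

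\begin{lemma}\label{lem:noise}
Under \textbf{C1}, \textbf{A1} and \textbf{A3}, we have $P(\cE) \geq 1 - p^{1-k_1}$.
\end{lemma}

The event $\cE$ does not involve the pilot. This is why the pilot may be computed from the same data as $\tilde\mbTheta$ in our main result.

\begin{theorem}\label{thm:main}
Suppose that \textbf{C1} and \textbf{A1}--\textbf{A3} hold, let $\lambda$ be given by \eqref{eq:lambda}, and put $\tilde\sigma_{\max} = \max_{j} \tilde\sigma_{(j)}$. On $\cE$, and hence with probability at least $1 - p^{1-k_1}$,
\begin{equation}\label{eq:main}
\|\tilde\mbB - \mbB_*\|_F^2 \leq \tilde\sigma_{\max}^2 \|\tilde\mbTheta - \mbTheta^\circ\|_F^2 \leq \frac{18\,\tilde\sigma_{\max}^2 |\cS|}{\kappa_0^2(\cS)} \left(\frac{\bar\pi}{\underline{\pi}^2}\right) r^2 \left(\frac{J + 2k_1\log(p)}{n}\right),
\end{equation}
simultaneously for all positive pilot values and all minimizers in \eqref{eq:estimator}.
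\end{theorem}

Theorem \ref{thm:main} contains the earlier theorem, which we state in full for comparison.

\begin{corollary}[Theorem 1 of \citealp{molstad}]\label{cor:source}
Define
$$ R_n(\tilde\mbrho) = \frac{1}{n^2}\sum_{j=1}^J \left(1 - \frac{\sigma_{*(j)}}{\tilde\sigma_{(j)}}\right)^2 \frac{\|\mbX_{(j)}^\top\mbX_{(j)}\mbbeta_{*(j)}\|_2^2}{\sigma_{*(j)}^2}. $$
Suppose that \textbf{C1}, \textbf{A1} and \textbf{A3} hold, that $\lambda$ is given by \eqref{eq:lambda}, and that $M > 0$ satisfies $\kappa_M(\cS) > 0$ and $\sqrt{R_n(\tilde\mbrho)} \leq \lambda M/2$. Then, with probability at least $1 - p^{1-k_1}$,
\begin{equation}\label{eq:source}
\begin{split}
\|\tilde\mbB - \mbB_*\|_F^2 \leq{}& \frac{64\,\tilde\sigma_{\max}^2|\cS|}{\kappa_M^2(\cS)} \left(\frac{\bar\pi}{\underline{\pi}^2}\right) \left\{ r^2\left(\frac{J + 2k_1\log(p)}{n}\right) + \frac{R_n(\tilde\mbrho)}{3\bar\pi|\cS|} \right\}\\
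&+ 2\sum_{j=1}^J \left(1 - \frac{\tilde\sigma_{(j)}}{\sigma_{*(j)}}\right)^2 \|\mbbeta_{*(j)}\|_2^2.
\end{split}
\end{equation}
\end{corollary}

Indeed, $\mathbb{C}(\cS, 0) \subseteq \mathbb{C}(\cS, M)$ gives $\kappa_0(\cS) \geq \kappa_M(\cS) > 0$, so \textbf{A2} holds. Since $18 \leq 64$ and the two additional terms in \eqref{eq:source} are nonnegative, \eqref{eq:main} implies \eqref{eq:source}. The condition on $R_n(\tilde\mbrho)$ is not used.

Theorem \ref{thm:main} also shows that the pilot need not be consistent. It enters the final bound in \eqref{eq:main} only through the product $\tilde\sigma_{\max} r$. If every ratio $\tilde\sigma_{(j)}/\sigma_{*(j)}$ lies in $[c_1, c_2]$ with $c_1 > 0$, this product is at most $(c_2/c_1)\max_j \sigma_{*(j)}$. The bound is then at most $(c_2/c_1)^2$ times the bound for known variances, however large the nonzero coefficients are.

A rescaling explains why the approximation terms could be removed. If all the $\tilde\sigma_{(j)}$ are multiplied by $c > 0$, then $\lambda$ in \eqref{eq:lambda} and the minimizers in \eqref{eq:estimator} are divided by $c$, so $\tilde\mbB$ is unchanged. The bound \eqref{eq:main} is unchanged as well, whereas the right side of \eqref{eq:source} diverges as $c \to \infty$. Consistency of the pilot does matter when the target is $\mbTheta_*$, and the corresponding bound now follows from the theorem instead of preceding it.

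\begin{remark}\label{rem:theta}
Under the conditions of Theorem \ref{thm:main}, on $\cE$,
$$ \|\tilde\mbTheta - \mbTheta_*\|_F^2 \leq \frac{1}{\underline{\pi}^2\kappa_0^2(\cS)} \left\{ 27\,|\cS|\,\bar\pi\, r^2 \left(\frac{J + 2k_1\log(p)}{n}\right) + \frac{3}{4} R_n(\tilde\mbrho) \right\}. $$
This implies Lemma 1 of \citet{molstad}, whose bound has $32$, $32/3$ and $\kappa_M(\cS)$ in place of $27$, $3/4$ and $\kappa_0(\cS)$.
\end{remark}

\section{Discussion}
As in \citet{molstad}, the tuning parameter \eqref{eq:lambda} depends on the unknown variances, and our result does not cover tuning by cross-validation. The proof of inequality \eqref{eq:delta} below, however, uses only that $\lambda \geq 2r\tau\sqrt{\bar\pi/n}$. An upper bound on $r$ is therefore enough to choose a valid $\lambda$.

Uniformity over the pilot may also help in the study of the exact estimator of \citet{molstad}, which minimizes over the coefficients and variances together. With the group penalty alone, any joint minimizer solves \eqref{eq:estimator} with its own fitted standard deviations as the pilot. A complete result for that estimator would further require bounds on the fitted standard deviations, which we do not pursue here.

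\appendix
\section{Supplementary Material}
\subsection{Proof of Lemma \ref{lem:noise}}
Fix $k \in [p]$. By \textbf{A1}, the entries of $\mbZ_{k,\cdot}$ are independent centered normal variables. By \textbf{C1} and \textbf{A3}, the $j$th has variance at most $n_{(j)}/(n\bar\pi) \leq 1$. Hence $\mathbb{E}\exp(a\|\mbZ_{k,\cdot}\|_2^2/2) \leq (1-a)^{-J/2}$ for $0 \leq a < 1$. Take $u = \tau/\sqrt{J} \geq 1$ and $a = 1 - u^{-2}$. Markov's inequality, followed by $u \leq e^{u-1}$, gives
$$ P(\|\mbZ_{k,\cdot}\|_2 > \tau) \leq u^J e^{-J(u^2-1)/2} \leq e^{-J(u-1)^2/2} = p^{-k_1}. $$
Summing over the $p$ rows proves the lemma. \qed

\subsection{Proof of Theorem \ref{thm:main}}
Fix an outcome in $\cE$, positive pilot values, and a minimizer $\tilde\mbTheta$, and put $\mbDelta = \tilde\mbTheta - \mbTheta^\circ$. The second identity in \eqref{eq:identities} gives the first inequality in \eqref{eq:main}, so it remains to bound $\|\mbDelta\|_F$.

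Let $\mbW$ be the matrix with columns
$$ \mbW_{(j)} = \frac{\mbX_{(j)}^\top\mbeps_{(j)}}{n\tilde\sigma_{(j)}} = \sqrt{\frac{\bar\pi}{n}}\, \frac{\sigma_{*(j)}}{\tilde\sigma_{(j)}}\, \mbZ_{(j)}. $$
On $\cE$, every row of $\mbW$ has Euclidean norm at most $r\tau\sqrt{\bar\pi/n} = \lambda/2$. By \eqref{eq:identities}, the $j$th residual vector in \eqref{eq:estimator} is $\mbeps_{(j)}/\tilde\sigma_{(j)}$ at $\mbTheta^\circ$ and $\mbeps_{(j)}/\tilde\sigma_{(j)} - \mbX_{(j)}\mbDelta_{(j)}$ at $\tilde\mbTheta$. The objective function is no larger at $\tilde\mbTheta$ than at $\mbTheta^\circ$, so expanding the squares yields
\begin{equation}\label{eq:basic}
\begin{split}
\frac{1}{2n}\sum_{j=1}^J \|\mbX_{(j)}\mbDelta_{(j)}\|_2^2
&\leq \sum_{k=1}^p \Big\{ \langle \mbW_{k,\cdot}, \mbDelta_{k,\cdot} \rangle + \lambda\big(\|\mbTheta^\circ_{k,\cdot}\|_2 - \|\mbTheta^\circ_{k,\cdot} + \mbDelta_{k,\cdot}\|_2\big) \Big\}\\
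&\leq \frac{\lambda}{2}\big( 3\|\mbDelta_{\cS}\|_{1,2} - \|\mbDelta_{\cS^c}\|_{1,2} \big).
\end{split}
\end{equation}
For the second line, note that each inner product is at most $(\lambda/2)\|\mbDelta_{k,\cdot}\|_2$. The difference of norms is at most $\|\mbDelta_{k,\cdot}\|_2$ for $k \in \cS$, and it equals $-\|\mbDelta_{k,\cdot}\|_2$ for $k \in \cS^c$, where $\mbTheta^\circ_{k,\cdot} = 0$.

The left side of \eqref{eq:basic} is nonnegative, so $\mbDelta \in \mathbb{C}(\cS, 0)$. Since $1/n \geq \underline{\pi}/n_{(j)}$ by \textbf{A3}, the left side is therefore at least $\underline{\pi}\kappa_0(\cS)\|\mbDelta\|_F^2$. By the Cauchy--Schwarz inequality, the right side is at most $(3\lambda/2)\sqrt{|\cS|}\,\|\mbDelta\|_F$. Hence, by \textbf{A2},
\begin{equation}\label{eq:delta}
\|\mbDelta\|_F \leq \frac{3\lambda\sqrt{|\cS|}}{2\underline{\pi}\kappa_0(\cS)}.
\end{equation}
Squaring and using $\lambda^2 \leq 8\bar\pi r^2\{J + 2k_1\log(p)\}/n$ gives \eqref{eq:main}. \qed

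\subsection{Proof of Remark \ref{rem:theta}}
This subsection is not needed for Theorem \ref{thm:main} or Corollary \ref{cor:source}. The matrix $\mbH = \mbTheta^\circ - \mbTheta_*$ has columns $(\sigma_{*(j)}/\tilde\sigma_{(j)} - 1)\mbbeta_{*(j)}/\sigma_{*(j)}$, so $R_n(\tilde\mbrho) = n^{-2}\sum_j \|\mbX_{(j)}^\top\mbX_{(j)}\mbH_{(j)}\|_2^2$. Also, $\mbH \in \mathbb{C}(\cS, 0)$ because $\mbH_{\cS^c} = 0$. By \textbf{A3} and the Cauchy--Schwarz inequality,
$$ 2\underline{\pi}\kappa_0(\cS)\|\mbH\|_F^2 \leq \frac{1}{n}\sum_{j=1}^J \mbH_{(j)}^\top\mbX_{(j)}^\top\mbX_{(j)}\mbH_{(j)} \leq \sqrt{R_n(\tilde\mbrho)}\,\|\mbH\|_F, $$
so that $\|\mbH\|_F^2 \leq R_n(\tilde\mbrho)/\{4\underline{\pi}^2\kappa_0^2(\cS)\}$. The remark follows from \eqref{eq:main} and the inequality $\|\tilde\mbTheta - \mbTheta_*\|_F^2 \leq \tfrac{3}{2}\|\tilde\mbTheta - \mbTheta^\circ\|_F^2 + 3\|\mbH\|_F^2$. \qed

\end{document}
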